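# Nonlinear sufficient dimension reduction without completeness: Exact recovery of the central class and its order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Li and Chiaromonte (2013) proved that generalized sliced inverse regression (GSIR) spans the central class, provided that this class is complete. We remove the proviso. We construct operators $M_1,M_2,\dots,M_\infty$, the first of which is a GSIR operator. All are unbiased, and the closed range of $M_\infty$ is the central class for every joint distribution. The closed range of $M_k$ is the largest class that continuous unbiased methods of polynomial degree $k$ can recover. We then determine how large $k$ must be. In heteroscedastic regression with a $q$-dimensional response, a Cholesky scale factor and light-tailed coefficients, $k=q+1$ suffices for every nondegenerate error distribution, and it is necessary for normal errors. For regressions driven by a closed connected group of affine maps there is a dichotomy: $q+1$ suffices if the group has no nontrivial compact subgroup, and otherwise there are models in which no finite $k$ does. The operators are estimated by spectral decomposition.

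## 1. Introduction

In this paper we remove the completeness assumption from the main theorem of Lee, Li and Chiaromonte (2013), hereafter LLC, and determine how far beyond first-order inverse regression one has to go in order to do so.

Linear sufficient dimension reduction looks for linear functions of a predictor $X$ that carry all its information about a response $Y$ [Li (1991)]. LLC replaced the linear functions by a $\sigma$-field $\mathcal G\subseteq\sigma(X)$ satisfying
$$Y\perp\!\!\!\perp X\mid\mathcal G. \tag{1}$$
The smallest such $\mathcal G$ is the central $\sigma$-field $\mathcal G_{Y|X}$. Its centered, square-integrable functions form the central class $\mathfrak S_{Y|X}$. Write $E_{X|Y}f=E[f(X)|Y]$. The main result of LLC (their Theorems 3 and 5) is that
$$\overline{\operatorname{ran}}\,(E_{X|Y}^*E_{X|Y})=\mathfrak S_{Y|X} \tag{2}$$
if the conditional laws of $X$ given $Y$ are dominated and $\mathfrak S_{Y|X}$ is *complete*, meaning that $E_{X|Y}$ is injective on it. GSIR estimates the left-hand side.

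Completeness can fail as soon as both the mean and the variance of $Y$ depend on $X$. We will see, for example, that the conditional scale of $Y$ can be uncorrelated with every GSIR predictor. The assumption nevertheless remains in the current theory of GSIR; see Choi, Tang and Li (2026), Theorem 2.6. Luo (2026) weakens it by assuming that the detectable functions generate $\mathcal G_{Y|X}$. The ensemble method of Tang and Li (2024) likewise seeks generators of a sufficient $\sigma$-field. Generating the $\sigma$-field is weaker than (2). Indeed, it is classical that the functions $E[g(Y)|X]$ always generate $\mathcal G_{Y|X}$ [Florens, Mouchart and Rolin (1990)]. We are concerned with the full conclusion (2).

The paper is organized as follows. In Section 2 we define the regression class $\mathfrak C_k$ of order $k$, which is spanned by polynomials of degree $k$ in the GSIR predictors. We construct operators such that, for every joint distribution,
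$$\overline{\operatorname{ran}}\,M_k=\mathfrak C_k\subseteq\mathfrak S_{Y|X},\qquad \overline{\operatorname{ran}}\,M_\infty=\mathfrak S_{Y|X}.$$
We call the least $k$ with $\mathfrak C_k=\mathfrak S_{Y|X}$ the *order* of the regression. Completeness is the case of order one.

In Section 3 we show that no continuous unbiased method of degree $k$ can go beyond $\mathfrak C_k$, so that the order does not depend on our construction. We also show that generalized sliced average variance estimation (GSAVE), which LLC proposed for the incomplete case, is in general biased.

Section 4 contains the main results. We prove a completeness criterion for triangular systems with arbitrary noise. It gives
$$\overline{\operatorname{ran}}\,M_{q+1}=\mathfrak S_{Y|X}\qquad\text{when}\qquad Y=m(X)+A(X)\varepsilon\in\mathbb R^q, \tag{3}$$
where $A(X)$ is a Cholesky factor and the coefficients have light tails. The error need not have a density, moments or a nonvanishing characteristic function. We then identify exactly the closed connected groups of affine maps for which such a statement holds.

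In Section 5 we compute the order of polynomial exponential families and deduce that $q+1$ cannot be lowered in (3). Section 6 gives the sample version, and Section 7 has concluding remarks.

Some ingredients come from elsewhere. The kernel defining $M_\infty$ is of the type introduced by Christmann and Steinwart (2010). Replicated observations are a standard device for identifying finite mixtures; see Vandermeulen and Scott (2019), whose bounds grow with the number of components. Here the number of distinct conditional laws is typically infinite. Completeness of location families is studied by Mattner (1993) and D'Haultfœuille (2011). Moment identification and unit-by-unit least squares appear in the work on random coefficients of Beran and Hall (1992) and Arellano and Bonhomme (2012). Theorem 1 below is a short deduction from known facts, and Theorem 6 adapts classical arguments. To our knowledge, Theorems 2–5 are new.

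## 2. Regression classes of higher order

Let $X$ take values in a measurable space $\Omega_X$, and $Y$ in a standard Borel space $\Omega_Y$. Let $\pi_x$ be the conditional law of $Y$ given $X=x$. We identify $\sigma$-fields that agree up to null sets. As in LLC, $L_2(P_X)$ consists of functions with mean zero. For a function $U$ of $X$, the subspace of $\sigma(U)$-measurable functions is denoted by $\mathfrak M_U$.

Relation (1) holds exactly when $E[g(Y)|X]$ is $\mathcal G$-measurable for all bounded measurable $g$. Thus $\mathcal G_{Y|X}=\sigma(\pi_X)$ exists without a domination condition.

**Definition 1.** The *regression class of order $k$*, denoted by $\mathfrak C_k$, is the closed span of the centered versions of the products
$$E[g_1(Y)|X]\cdots E[g_k(Y)|X],\qquad g_1,\dots,g_k\text{ bounded and measurable}. \tag{4}$$
The *order* of the regression is the least $k\ge1$ such that $\mathfrak C_k=\mathfrak S_{Y|X}$. It is infinite if there is no such $k$.

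Since $g_i=1$ is allowed, $\mathfrak C_1\subseteq\mathfrak C_2\subseteq\cdots\subseteq\mathfrak S_{Y|X}$. Let $Y^{(1)},Y^{(2)},\dots$ be conditionally independent given $X$, each with law $\pi_X$. These replicates are used only in proofs and need not be observed.

**Lemma 1.**

1. *A function $f\in L_2(P_X)$ is orthogonal to $\mathfrak C_k$ if and only if $E[f(X)|Y^{(1)},\dots,Y^{(k)}]=0$.*
2. *Let $\mathcal B$ be a set of bounded functions whose centered versions have closed span $\mathfrak C_1$. Then $\mathfrak C_k$ is the closed span of the centered products of at most $k$ members of $\mathcal B$.*

*Proof.* The inner product of $f$ with (4) is $E[f(X)\prod_ig_i(Y^{(i)})]$, which proves 1.

For 2, the spaces $\operatorname{span}(1,\mathcal B)$ and $\{E[g(Y)|X]:g\text{ bounded}\}$ consist of bounded functions and have the same closure in mean square. Multiplication by a bounded function is continuous. Hence, replacing one factor at a time, a product of $k$ members of either space lies in the closure of the products of $k$ members of the other. ∎

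By part 1, $\mathfrak C_1$ is the regression class of LLC, that is, the left-hand side of (2). So the order is one exactly when $\mathfrak S_{Y|X}$ is complete.

Next we represent $\mathfrak C_k$ as the range of an operator. Let $\kappa$ be a measurable positive definite kernel on $\Omega_Y$ with $\kappa(y,y)\le1$. Assume that its reproducing kernel Hilbert space $\mathcal H_Y$ is separable and dense in $L_2(P_Y)$ modulo constants. This restricts only the choice of kernel: the Gaussian kernel qualifies for every law on $\mathbb R^q$, and it can be carried to $\Omega_Y$ by a Borel embedding. Put
$$\mu(x)=\int\kappa(\cdot,y)\,\pi_x(dy),\qquad e_k(t)=\sum_{j=1}^k\frac{t^j}{j!},\qquad 1\le k\le\infty.$$
With $X'$ an independent copy of $X$, define $M_k$ on $L_2(P_X)$ by
$$\langle f,M_kh\rangle=E\big[f(X)\,e_k(\langle\mu(X),\mu(X')\rangle)\,h(X')\big].$$
For $k=1$ the quadratic form is $\|\operatorname{cov}[f(X),\kappa(\cdot,Y)]\|^2$. This is the criterion of the version of GSIR called GSIR-II by Choi, Tang and Li (2026). We refer to the eigenfunctions of $M_1$ with positive eigenvalues as the GSIR predictors.

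**Theorem 1.** *For every joint distribution, the operators $M_k$ are positive and of trace class, and the following hold.*

1. *For finite $k$, $\overline{\operatorname{ran}}\,M_k=\mathfrak C_k$. This class is the closure of the centered polynomials of degree at most $k$ in the GSIR predictors.*
2. *$\overline{\operatorname{ran}}\,M_\infty=\mathfrak S_{Y|X}$.*
3. *If $\mathfrak C_k=\mathfrak C_{k+1}$, then $\mathfrak C_k=\mathfrak S_{Y|X}$.*

*Proof.* Let $\Phi_k(a)=(a^{\otimes j}/\sqrt{j!})_{1\le j\le k}$, an element of $\bigoplus_j\mathcal H_Y^{\otimes j}$. It is bounded on the unit ball, and $\langle\Phi_k(a),\Phi_k(b)\rangle=e_k(\langle a,b\rangle)$. The operator
$$T_kv=\big\langle v,\Phi_k(\mu(X))-E\Phi_k(\mu(X))\big\rangle$$
is Hilbert–Schmidt and $M_k=T_kT_k^*$. Thus $M_k$ is positive and of trace class, and it has the same closed range as $T_k$.

Taking $v$ to be an elementary tensor shows that this range is the closed span of the centered products of at most $k$ functions $E[g(Y)|X]$ with $g\in\mathcal H_Y$. Lemma 1 identifies it as $\mathfrak C_k$. The GSIR predictors lie in the range of $T_1$, so they are bounded, and Lemma 1 applies to them too. This proves 1.

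For $k=\infty$ the same argument gives the closure of $\bigcup_k\mathfrak C_k$. The products (4), over all $k$, span an algebra of bounded functions that contains the constants and generates $\mathcal G_{Y|X}$. By the functional monotone class theorem, this algebra is dense among the square-integrable $\mathcal G_{Y|X}$-measurable functions. This proves 2.

If $\mathfrak C_k=\mathfrak C_{k+1}$, then $\mathbb R\oplus\mathfrak C_k$ is invariant under multiplication by each $E[g(Y)|X]$ with $g$ bounded. It therefore contains the whole algebra, which proves 3. ∎

## 3. Unbiased methods of finite degree

One might hope that a different construction of the same degree recovers more than $\mathfrak C_k$. We show that it cannot. Fix the marginals $P_X$ and $P_Y$, on which a method may depend in any way. Let $\mathcal D$ be the convex set of densities $r$, relative to $P_X\times P_Y$, of joint laws with these marginals. We write $\mathfrak C_k(r)$ and $\mathfrak S_{Y|X}(r)$ for the classes under $r$.

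**Definition 2.** A *method of degree $k$* is a map $r\mapsto f_r$ from $\mathcal D$ to $L_2(P_X)$ that is continuous in total variation, and whose restriction to each finite-dimensional convex subset of $\mathcal D$ is a polynomial of degree at most $k$. It is *unbiased* if $f_r\in\mathfrak S_{Y|X}(r)$ for all $r\in\mathcal D$.

The centered products (4) are unbiased methods of degree $k$. By the next theorem, they span all that such methods can produce.

**Theorem 2.** *Every unbiased method of degree $k$ satisfies $f_r\in\mathfrak C_k(r)$ for all $r\in\mathcal D$. Hence the values of such methods at $r$ have closed span $\mathfrak S_{Y|X}(r)$ if and only if the order is at most $k$.*

*Proof.* **Step 1: step densities.** Take finite partitions $A_1,\dots,A_n$ of $\Omega_X$ and $B_1,\dots,B_m$ of $\Omega_Y$ into sets of positive probability. Put $b=(P_Y(B_l))_l$ and $H=\{z\in\mathbb R^m:\sum_l z_l=1\}$. A density that is constant on the rectangles is described by $p=(p_1,\dots,p_n)$, where
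$$p_i=\big(P(Y\in B_l\mid X\in A_i)\big)_l,\qquad \bar p:=\sum_iP_X(A_i)p_i=b.$$
These $p$ form a neighborhood of $(b,\dots,b)$ in the affine space $\{p\in H^n:\bar p=b\}$.

By unbiasedness, $f_r$ has a constant value $f_i(p)$ on $A_i$, and $f_i(p)=f_j(p)$ whenever $p_i=p_j$. Extend $f_i$ as a polynomial to the affine space, and define on all of $H^n$
$$F_i(p)=f_i(p_1-\bar p+b,\dots,p_n-\bar p+b).$$
This is a polynomial of degree at most $k$. On the affine subspace $\{p_i=p_j\}$ we have $F_i=F_j$ near $(b,\dots,b)$, and hence everywhere.

Now fix an admissible $p$. For a nonempty $J\subseteq\{1,\dots,n\}$, let $p^{J,z}$ be obtained from $p$ by replacing each $p_j$, $j\in J$, with $z$. Set
$$R(z)=\sum_{J\ne\varnothing}(-1)^{|J|-1}F_{\min J}(p^{J,z}),\qquad z\in H.$$
Then $R$ has degree at most $k$. Let $z=p_i$, and let $J$ be nonempty with $i\notin J$. The points $p^{J,z}$ and $p^{J\cup\{i\},z}$ coincide, and all $F_j$ with $j\in J\cup\{i\}$ agree there. So the terms for $J$ and $J\cup\{i\}$ cancel. Only $J=\{i\}$ remains, and $R(p_i)=f_i(p)$. Thus $f_r$ is a polynomial of degree at most $k$ in the vector
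$$w(X)=(\pi_X(B_l))_l.$$

**Step 2: densities that are step functions of $y$.** Such a density is described by a measurable $w$ with $Ew(X)=b$. Let $\Lambda$ be the support of the law of $w(X)$. Choose maps $w_n$ with finitely many values, all in $\Lambda$, that converge to $w$ uniformly off a null set.

Since $b$ is interior to the simplex, there are $\eta_n\to0$ and probability vectors $z_n$ such that $(1-\eta_n)w_n+\eta_nz_n$ has mean $b$. The corresponding step densities $r_n$ converge to $r$. By Step 1, $f_{r_n}$ is a polynomial of degree at most $k$ in $w_n(X)$.

Choose polynomials $R_1,\dots,R_N$ of degree at most $k$ whose restrictions to $\Lambda$ form a basis for the restrictions of all such polynomials. Write $f_{r_n}=\sum_jc_{nj}R_j(w_n(X))$. The Gram matrix of the $R_j(w_n(X))$ converges to that of the $R_j(w(X))$, which is invertible because $\Lambda$ is the support. Since $f_{r_n}\to f_r$, the coefficients converge. Hence $f_r$ is a polynomial of degree at most $k$ in $w(X)$.

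**Step 3: general densities.** Average $r(x,\cdot)$ over the cells of increasing finite partitions that generate the $\sigma$-field of $\Omega_Y$, ignoring null cells. The resulting $r_n\in\mathcal D$ converge to $r$ in $L_1$ by martingale convergence. Under $r_n$ and $r$, the cells of the $n$th partition have the same conditional probabilities given $X$. Step 2 therefore gives $f_{r_n}\in\mathfrak C_k(r)$, and we let $n\to\infty$. ∎

For incomplete regressions LLC proposed the GSAVE operator $S=E[I-V(Y)]^2$, where $\langle f,V(y)h\rangle=\operatorname{cov}[f(X),h(X)|Y=y]$. It cannot take the place of the operators $M_k$.

**Proposition 1.** *Suppose the joint law has a bounded density $r$ relative to $P_X\times P_Y$, and $\pi_X\ne P_Y$ almost surely. Then $\overline{\operatorname{ran}}\,S\supseteq\mathfrak S_{Y|X}^\perp$.*

*Proof.* The martingale in Step 3 provides a version of $r$ for which $r_y=r(X,y)$ is $\mathcal G_{Y|X}$-measurable. We have $V(y)f=r_yf-r_yE(r_yf)$. If $f\perp\mathfrak S_{Y|X}$, then $[I-V(y)]f=(1-r_y)f$, which is again orthogonal to $\mathfrak S_{Y|X}$. Hence
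$$Sf=f\int(1-r_y)^2\,P_Y(dy).$$
The multiplier is positive almost surely. So $S$ restricts to an injective self-adjoint operator on $\mathfrak S_{Y|X}^\perp$, and its range is dense there. ∎

This does not contradict Theorem 7 of LLC, which assumes that $\operatorname{var}[f(X)|\mathcal G_{Y|X}]$ is nonrandom for all $f\perp\mathfrak S_{Y|X}$. Applying that assumption to $f1_A$, with $A\in\mathcal G_{Y|X}$, shows that it can hold only if $\mathcal G_{Y|X}$ is trivial or equal to $\sigma(X)$.

## 4. Beyond completeness: Regressions of finite order

### 4.1. A triangular criterion

Write $\|W\|_a=(E|W|^a)^{1/a}$. A random element $U$ of a separable Hilbert space satisfies *Carleman's condition* if every $W=\langle v,U\rangle$ has finite moments of all orders and $\sum_n\|W\|_{2n}^{-1}=\infty$. It is enough that $Ee^{c\|U\|}<\infty$ for some $c>0$.

We use Carleman's theorem [Akhiezer (1965)]: a finite positive measure on $\mathbb R$ whose moments $m_n$ satisfy $\sum_n m_{2n}^{-1/(2n)}=\infty$ is determined by them.

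**Theorem 3.** *Let $U=(U_1,\dots,U_\ell)$ be a function of $X$ such that $Y\perp\!\!\!\perp X\mid U$, where each $U_j$ takes values in a separable Hilbert space and satisfies Carleman's condition. Let $\xi$ be independent of $X$, and let $B\in\sigma(\xi)$ have positive probability. Suppose that $B$ and $Z_1,\dots,Z_\ell$ are measurable with respect to $\sigma(Y^{(1)},\dots,Y^{(k)})$, and that on $B$*
$$Z_j=U_j+c_j(U_1,\dots,U_{j-1},\xi),\qquad j=1,\dots,\ell, \tag{5}$$
*for some measurable maps $c_j$. Then*
$$\overline{\operatorname{ran}}\,M_k=\mathfrak S_{Y|X}=\mathfrak M_U.$$

The maps $c_j$ and the law of $\xi$ are arbitrary, so one cannot divide by a characteristic function. The proof uses only the first nonvanishing Taylor coefficient at frequency zero, and removes one coordinate at a time.

*Proof.* We have $\mathfrak C_k\subseteq\mathfrak S_{Y|X}\subseteq\mathfrak M_U$. Suppose, for a contradiction, that some nonzero $f\in\mathfrak M_U$ is orthogonal to $\mathfrak C_k$. Put $\mathcal F_j=\sigma(U_1,\dots,U_j)$ and consider the following statement.

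$(H_j)$ There is a nonzero $\mathcal F_j$-measurable $f_j$, with $\|f_j\|_a<\infty$ for all $a<2$, such that
$$E[f_j\,\psi(Z_1,\dots,Z_j)1_B]=0\quad\text{for all bounded measurable }\psi.$$

By Lemma 1, $(H_\ell)$ holds with $f_\ell=f$. Statement $(H_0)$ is false, since $f_0$ would be a nonzero constant with $f_0P(B)=0$. It suffices to show that $(H_j)$ implies $(H_{j-1})$.

We claim first that, for some $W=\langle v,U_j\rangle$ and some integer $n\ge0$,
$$E(f_jW^n\mid\mathcal F_{j-1})\ne0. \tag{6}$$
Suppose not. For $A\in\mathcal F_{j-1}$, all moments of the signed measure $\nu(\cdot)=E[f_j1_A1\{W\in\cdot\}]$ then vanish. By Hölder's inequality,
$$\int w^{2n}\,d|\nu|(w)\le\|f_j\|_{4/3}\,\|W\|_{8n}^{2n}.$$
The norms $\|W\|_a$ increase with $a$, so $\sum_n\|W\|_{8n}^{-1}=\infty$. Carleman's theorem, applied to the positive and negative parts of $\nu$, gives $\nu=0$. Thus $E[f_j1_Ae^{i\langle v,U_j\rangle}]=0$ for all $v$ and $A$. Uniqueness of characteristic functionals yields $f_j=0$, which is a contradiction.

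Fix $v$ as in (6), take the least $n$ for which (6) holds, and let $f_{j-1}$ be the left-hand side of (6). By Hölder's inequality it has the required integrability. Taylor's formula and the minimality of $n$ give
$$E\Big|E(f_je^{itW}\mid\mathcal F_{j-1})-\frac{(it)^n}{n!}f_{j-1}\Big|\le|t|^{n+1}E|f_jW^{n+1}|. \tag{7}$$

Let $\psi$ be bounded and put $\Psi=\psi(Z_1,\dots,Z_{j-1})1_B$. Both $\Psi$ and $c_j$ are functions of $(U_1,\dots,U_{j-1},\xi)$, and $\xi$ is independent of $U$. Therefore $(H_j)$ and (5) give
$$0=E\big[f_je^{it\langle v,Z_j\rangle}\Psi\big]=E\big[E(f_je^{itW}\mid\mathcal F_{j-1})\,e^{it\langle v,c_j\rangle}\Psi\big].$$
Divide by $(it)^n/n!$ and let $t\to0$. The factor $e^{it\langle v,c_j\rangle}$ has modulus one and tends to one. By (7) and dominated convergence, $E(f_{j-1}\Psi)=0$. This is $(H_{j-1})$. ∎

### 4.2. Heteroscedastic regression

Let $Y\in\mathbb R^q$ follow the recursive model
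$$Y_j=\beta_j(X)^{\mathsf T}\phi_j(Y_1,\dots,Y_{j-1})+s_j(X)\varepsilon_j,\qquad j=1,\dots,q. \tag{8}$$
Here $\phi_j$ has $p_j$ components, $\phi_1=1$, $s_j>0$, and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_q)$ is independent of $X$. The components of $\varepsilon$ may be dependent.

For $\phi_j=(1,y_1,\dots,y_{j-1})$, model (8) is equivalent to $Y=m(X)+A(X)\varepsilon$, where $A(X)$ is lower triangular with positive diagonal. We call this the *Cholesky model*. If $\varepsilon$ is spherically symmetric it covers every invertible $A(X)$, because an orthogonal factor can be absorbed into the error.

**Theorem 4.** *In model (8), suppose that each $\beta_j(X)$ and $\log s_j(X)$ satisfies Carleman's condition. Then $\overline{\operatorname{ran}}\,M_k=\mathfrak S_{Y|X}$ in each of the following cases:*

1. *the model is the Cholesky model, $\varepsilon$ is not concentrated on an affine hyperplane, and $k=q+1$;*
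2. *$\varepsilon$ has a Lebesgue density, each $\phi_j$ is real analytic on $\mathbb R^{j-1}$ with linearly independent components, and $k=1+\max_jp_j$.*

*In both cases the coefficients $\beta_j(X)$ and $s_j(X)$ generate $\mathcal G_{Y|X}$.*

*Proof.* Generate the replicates from independent errors $\xi=(\varepsilon^{(1)},\dots,\varepsilon^{(k)})$. Let $\mathbf y_j$ and $\mathbf e_j$ be the vectors in $\mathbb R^k$ that collect the $j$th components of the replicates and of the errors. Let $D_j$ be the $k\times p_j$ matrix with rows $\phi_j(Y_1^{(i)},\dots,Y_{j-1}^{(i)})^{\mathsf T}$. Then $\mathbf y_j=D_j\beta_j+s_j\mathbf e_j$. Let $B$ be the event that every matrix $(D_j,\mathbf y_j)$ has full column rank.

In case 1, $B$ says that the $q+1$ replicates are affinely independent. This is equivalent to affine independence of the errors, so $B\in\sigma(\xi)$. Moreover $P(B)>0$, since a new error leaves the affine hull of at most $q$ previous ones with positive probability.

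In case 2, the replicates have a joint density given $X$. The components of $\phi_j$, together with $y_j$, are linearly independent analytic functions. Since $k\ge p_j+1$, some maximal minor of $(D_j,\mathbf y_j)$ is a nonzero analytic function of the replicates. Hence $P(B)=1$.

Let $D_j^\dagger$ be the Moore–Penrose inverse and $N_j=I-D_jD_j^\dagger$. On $B$, least squares gives
$$\log\|N_j\mathbf y_j\|=\log s_j+\log\|N_j\mathbf e_j\|,\qquad D_j^\dagger\mathbf y_j=\beta_j+s_jD_j^\dagger\mathbf e_j.$$
The matrix $D_j$ depends only on $\xi$ and on $(s_i,\beta_i)$ for $i<j$. So these equations have the form (5) with $U=(\log s_1,\beta_1,\dots,\log s_q,\beta_q)$, and Theorem 3 applies. ∎

The bound in case 2 does not involve $q$. For instance, if $Y$ is an autoregression with $p$ lags whose intercepts, slopes and scales depend on time and on $X$, the order is at most $p+2$, whatever the length of the series.

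Functional responses can be treated too. Let $Y=m(X)+s(X)\varepsilon$ in a separable Hilbert space, with $s$ a positive scalar and $\varepsilon$ nonconstant. If $m$ and $\log s$ satisfy Carleman's condition, the order is at most two. To see this, apply Theorem 3 with $U=(\log s,m)$, $B=\{Y^{(1)}\ne Y^{(2)}\}$ and $Z=(\log\|Y^{(1)}-Y^{(2)}\|,Y^{(1)})$.

Already for $q=1$, Theorem 4 goes beyond (2). Let $\varepsilon$ be any nonconstant error that satisfies Carleman's condition. Let $X=(s,\varepsilon')$, where $s$ is uniform on $\{1,2\}$ and $\varepsilon'$ is a copy of $\varepsilon$, the three variables being independent. Put
$$Y=(3-s)\varepsilon'+s\varepsilon.$$
The law of $Y$ given $s$ does not depend on $s$. Thus $s-3/2$ is orthogonal to every GSIR predictor, although it belongs to $\mathfrak C_2=\mathfrak S_{Y|X}$ by Theorem 4.

The tail condition on the coefficients cannot be dropped.

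**Proposition 2.** *Let $Y=m(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has characteristic function $(1-|t|)_+$. Let $m(X)$ have density $\rho(u)\propto\exp(-|u|^\alpha)$. The order is one if $\alpha\ge1$, and infinite if $0<\alpha<1$.*

*Proof.* For $\alpha\ge1$, apply Theorem 3 with $Z_1=Y$.

Let $\alpha<\gamma<1$ and fix $k$. By Ingham (1934), any interval supports a nonzero continuous function whose Fourier transform is $O(e^{-|u|^\gamma})$. Take the interval $(k,k+1)$, and let $w$ be the real part of the transform. Then $w\ne0$, $\int w^2/\rho<\infty$, and $\int w(u)e^{itu}du=0$ for $|t|\le k$.

Distinct translates of a probability law are distinct, so $\mathcal G_{Y|X}=\sigma(m(X))$. Thus $f=(w/\rho)(m(X))$ is a nonzero member of $\mathfrak S_{Y|X}$. For all $t_1,\dots,t_k$,
$$E\big[fe^{i\sum_jt_jY^{(j)}}\big]=\prod_j(1-|t_j|)_+\int w(u)e^{iu\sum_jt_j}du=0.$$
By Lemma 1, $f\perp\mathfrak C_k$. ∎

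In particular, Proposition 1 of LLC, which asserts completeness for all additive errors, needs an additional hypothesis. Its proof divides by the characteristic function of the error. Theorem 3 shows that Carleman's condition on the regression function is enough.

### 4.3. Transformation models

The Cholesky model is a special case of
$$Y=g(X)(\varepsilon),\qquad \varepsilon\perp\!\!\!\perp X, \tag{9}$$
where $g(X)$ belongs to a group $G$ of invertible affine maps of $\mathbb R^q$. Call (9) a *bounded $G$-model* if $g(X)$ stays in a compact subset of $G$ and $\varepsilon$ is not concentrated on an affine hyperplane.

**Theorem 5.** *For a closed connected subgroup $G$ of the affine group of $\mathbb R^q$, the following are equivalent:*

1. *$G$ has no nontrivial compact subgroup;*
2. *every bounded $G$-model has order at most $q+1$;*
3. *every bounded $G$-model has finite order.*

We use three standard facts about Lie groups; see Hilgert and Neeb (2012).

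- A connected Lie group is diffeomorphic to $K\times\mathbb R^n$, where $K$ is a connected compact subgroup that contains a conjugate of every compact subgroup.
- A real Lie algebra that is not solvable contains a copy of $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{su}(2)$. Finite-dimensional representations of these algebras integrate to $SL_2(\mathbb R)$ and $SU(2)$.
- The derived series of a simply connected solvable Lie group consists of closed connected normal subgroups, and the successive quotients are vector groups.

*Proof of 1 ⇒ 2.* If $G$ were not solvable, the second fact would provide a nontrivial image of a circle in $G$. So $G$ is solvable, and it is simply connected by the first fact. List its derived series as
$$\{e\}=G_0\subset G_1\subset\dots\subset G_\ell=G.$$
Choose continuous sections $\tau_j$ from the vector group $G_j/G_{j-1}$ to $G_j$, by exponentiating a linear complement in the Lie algebra. Each $g\in G$ has a unique expression $g=\tau_1(u_1)\cdots\tau_\ell(u_\ell)$, and the coordinates $u_j=u_j(g)$ are continuous.

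For $h\in G$, let $c_j$ be the $j$th coordinate of $\tau_{j+1}(u_{j+1})\cdots\tau_\ell(u_\ell)h$. Modulo the normal subgroup $G_{j-1}$, the factors $\tau_i$ with $i<j$ disappear, and $\tau_j(u_j)\tau_j(c_j)=\tau_j(u_j+c_j)$. Hence
$$u_j(gh)=u_j(g)+c_j\big(u_{j+1}(g),\dots,u_\ell(g),h\big). \tag{10}$$

For an affinely independent tuple $\mathbf y$ of $q+1$ points, let $a(\mathbf y)$ be the affine map that sends the vertices of the standard simplex to these points. Then $a(g\mathbf y)=g\,a(\mathbf y)$. The cosets of a closed subgroup of a Lie group admit a Borel cross-section [Mackey (1952), Lemma 1.1]. So there is a Borel map $t$ from the affine group to $G$ with $t(ga)=g\,t(a)$ for $g\in G$.

Let $\xi$ consist of $q+1$ independent errors, and let $B$ be the event that they are affinely independent. As before, $P(B)>0$ and $B$ is determined by the replicates. On $B$,
$$t\big(a(Y^{(1)},\dots,Y^{(q+1)})\big)=g(X)\,t(a(\xi)).$$
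By (10), the coordinates of this identity, listed in reverse order, have the form (5). The coordinates of $g(X)$ are bounded, so Theorem 3 applies.

*Proof of 3 ⇒ 1.* Suppose $G$ has a nontrivial compact subgroup. By the first fact, it contains a circle group $\{R_\theta\}$. This group fixes a point and preserves an inner product, so in suitable affine coordinates it consists of rotations. There are then a nonzero complex-valued linear form $\zeta$ and an integer $n\ne0$ with $\zeta(R_\theta y)=e^{in\theta}\zeta(y)$.

Let $\varphi$ be the standard normal density, and give $\varepsilon$ the density
$$\varphi(y)\Big\{1+\frac{\operatorname{Re}\zeta(y)}{1+|\zeta(y)|^2}\Big\}.$$
Let $X$ be uniform on $[0,2\pi)$ and $g(X)=R_X$. The density of $Y$ given $X$ is obtained by replacing $\zeta$ with $e^{-inX}\zeta$. Thus $\mathfrak C_1=\operatorname{span}(\cos nX,\sin nX)$, and $\mathfrak C_k$ has dimension $2k$. These classes increase strictly, so the order is infinite.

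The implication 2 ⇒ 3 is immediate. ∎

## 5. Exponential families and the exact order

Let $\Omega_Y\subseteq\mathbb R^q$ be open and connected, and suppose $\pi_x$ has Lebesgue density
$$b(y)\exp\{U(x)^{\mathsf T}\eta(y)-\psi(U(x))\}. \tag{11}$$
Here $b>0$, $\psi$ is the log-normalizer, and $\eta:\Omega_Y\to\mathbb R^d$ is continuously differentiable, with range in no affine hyperplane. By Bayes' formula, this also covers inverse regressions in which $Y$ has a positive density and $X$ given $Y=y$ follows an exponential family with natural parameter $\eta(y)$.

Let $k(\eta)$ be the least $k$ for which the map $(y_1,\dots,y_k)\mapsto\sum_i\eta(y_i)$ has a derivative of rank $d$ at some point. The ranges of the derivatives of $\eta$ together span $\mathbb R^d$, so
$$d/q\le k(\eta)\le d.$$
The upper bound below uses the usual Laplace transform argument for completeness. The lower bound uses the differential operator method of Wijsman (1958).

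**Theorem 6.** *Under (11), the order is at most $k(\eta)$. It equals $k(\eta)$ if $\eta$ is a polynomial map and $U=U(X)$ has a Lebesgue density $\rho$ that is bounded away from zero on some open ball.*

*Proof.* The map from $u$ to the corresponding law (11) is Borel and injective, so its inverse is Borel. Therefore $\mathfrak S_{Y|X}=\mathfrak M_U$. For a square-integrable function $f$ of $U$, put
$$L(t)=E\big[f\exp\{t^{\mathsf T}U-k\psi(U)\}\big].$$
By Fubini's theorem, the signed measure $E[f\,1\{(Y^{(1)},\dots,Y^{(k)})\in\cdot\}]$ has density
$$L\Big(\sum_i\eta(y_i)\Big)\prod_ib(y_i), \tag{12}$$
and the expectation converges absolutely for almost all $(y_1,\dots,y_k)$.

Let $k=k(\eta)$, and let $f\in\mathfrak M_U$ be orthogonal to $\mathfrak C_k$. Then (12) vanishes almost everywhere. The sum map is a submersion near some point, so $L$ converges absolutely and vanishes almost everywhere on an open ball. By convexity of the domain of convergence and continuity, it vanishes on the whole ball. Uniqueness of Laplace transforms gives $f=0$.

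Now let $\eta$ be polynomial and $1\le k<k(\eta)$. By the Jacobian criterion for algebraic dependence, there is a nonzero polynomial $Q$ with $Q(\sum_i\eta(y_i))\equiv0$. Take a nonzero smooth $w$ with compact support in the ball on which $\rho$ is bounded below. The convex function $\psi$ is finite almost everywhere on that ball, and hence continuous there. Therefore
$$f=e^{k\psi(U)}\,\frac{[Q(-\partial)w](U)}{\rho(U)}$$
is bounded. Integration by parts gives $L(t)=Q(t)\int e^{t^{\mathsf T}u}w(u)\,du$. This is not identically zero, so $f\ne0$. But (12) vanishes, so $Ef=0$ and $f\perp\mathfrak C_k$. ∎

**Corollary 1.** *Let $Y|X\sim N_q(m(X),\Sigma(X))$ with $\Sigma(X)$ positive definite. Suppose $(m(X),\Sigma(X))$ has a density that is bounded away from zero on some open set. Then the order is exactly $q+1$. Hence the bound $q+1$ in Theorems 4 and 5 cannot be lowered, and no collection of unbiased methods of degree at most $q$ spans the central class of this model.*

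*Proof.* Here $\eta$ lists the monomials of degrees one and two, and $U$ is a diffeomorphic image of $(m,\Sigma)$. The rank at $(y_1,\dots,y_k)$ is less than $d$ exactly when some nonconstant polynomial of degree at most two has zero gradient at all these points.

If $k\le q$, the points lie in a hyperplane $\{h=0\}$ with $h$ affine, and $h^2$ is such a polynomial. At $q+1$ affinely independent points, an affine gradient can vanish only if it is identically zero. Thus $k(\eta)=q+1$.

To meet the assumptions of Theorems 4 and 5, take the coefficients $(\beta_j,\log s_j)$ of the Cholesky model jointly uniform on a box. The last assertion follows from Theorem 2. ∎

For $q=1$, the failure of order one reflects the nonidentifiability of normal mixtures over both mean and variance [Teicher (1960)].

As a second example, consider the principal fitted components model of Cook (2007). Let $X|Y\sim N(\Gamma\eta(Y),\Delta)$, where $\eta(y)=(y,\dots,y^d)$, $\Gamma$ has rank $d$, $\Delta$ is positive definite and $Y$ has a positive density on an open interval. Then $U=\Gamma^{\mathsf T}\Delta^{-1}X$, and Theorem 6 shows that the order is exactly $d$.

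## 6. Algorithm

The operators $M_k$ can be estimated from an ordinary sample by kernel principal components. Let $Q_n=I_n-1_n1_n^{\mathsf T}/n$ and $1\le k\le\infty$.

1. From one part of the data, compute an estimate $\hat\mu$ of $\mu$, for example by the regularized regression used in GSIR. Project its values onto the unit ball of $\mathcal H_Y$.
2. From the remaining independent predictors $X_1,\dots,X_n$, form the matrix $K$ with entries $e_k(\langle\hat\mu(X_i),\hat\mu(X_l)\rangle)$. Compute the decreasing eigenvalues $\hat\lambda_j$ and unit eigenvectors $a_j$ of $Q_nKQ_n/n$.
3. For $\hat\lambda_j>0$, use the predictor
$$\hat f_j(x)=n^{-1/2}\hat\lambda_j^{-1}\sum_ia_{ji}\,e_k(\langle\hat\mu(X_i),\hat\mu(x)\rangle).$$

**Proposition 3.** *Suppose $\delta_n^2=\int\|\hat\mu-\mu\|^2dP_X$ tends to zero in probability. Suppose the $j$th eigenvalue $\lambda_j$ of $M_k$ is positive and simple, with unit eigenfunction $f_j$. Then, after centering $\hat f_j$ and choosing its sign,*
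$$\|\hat f_j-f_j\|_{L_2(P_X)}=O_P(\delta_n+n^{-1/2}).$$

*Proof.* On the unit ball, $\|a^{\otimes l}-b^{\otimes l}\|\le l\|a-b\|$, so $\Phi_k$ is bounded and Lipschitz there. Conditionally on $\hat\mu$, the covariance operator of $\Phi_k(\hat\mu(X))$ is therefore within $O(\delta_n)$ of $T_k^*T_k$. Its sample version has a further error $O_P(n^{-1/2})$ in Hilbert–Schmidt norm.

A simple isolated eigenvalue and its unit eigenvector change by at most a constant times the norm of a small self-adjoint perturbation. Hence $\hat\lambda_j$ and the sample eigenvector $\hat v_j$ are within $O_P(\delta_n+n^{-1/2})$ of $\lambda_j$ and the eigenvector $v_j$ of $T_k^*T_k$. Finally, $f_j=\lambda_j^{-1/2}T_kv_j$ and $\hat f_j=\hat\lambda_j^{-1/2}\langle\hat v_j,\Phi_k(\hat\mu(\cdot))\rangle$, and the Lipschitz bound completes the proof. ∎

## 7. Concluding remarks

Completeness is the first of a sequence of conditions, indexed by the order of the regression. Identity (2) extends to every joint distribution when the GSIR operator is replaced by $M_\infty$. It extends with a finite $k$ to heteroscedastic regressions with light-tailed coefficients and to the exponential families (11). In particular, for a scalar location–scale regression with such coefficients, quadratic polynomials in the GSIR predictors are dense in the central class, whatever the nondegenerate error law. The bound $q+1$ is attained, and neither the tail condition nor the absence of compact subgroups can be omitted.

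Two questions are not settled here. First, like (2), our results concern closed ranges and do not bound the number of eigenfunctions needed. Second, positive definite matrices do not form a group when $q\ge2$. Our theorems therefore do not decide whether $Y=m(X)+\Sigma(X)^{1/2}\varepsilon$ always has finite order for bounded coefficients, when the square root is the symmetric one and $\varepsilon$ is not spherically symmetric.
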